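# Stochastic zero-sum games of singular control: existence of the value and a link with optimal stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Angelis and Ferrari connected nonzero-sum games of singular control with games of stopping. Their assumptions rule out zero-sum games of control, for which the game of stopping reduces to an ordinary optimal stopping problem. We solve the zero-sum game for a diffusion on the real line, with a bounded running payoff and bounded positive marginal costs which meet at finitely many points, always transversally. We define the lower and upper values by letting strategies of bounded rate play against arbitrary singular controls. Under regularity and tail conditions, they are the extreme members of a family of solutions to free boundary problems, indexed by the ratio of the players' speeds. The game has a value if and only if the equal-speed member is continuous. This holds for every running payoff if and only if, at each crossing of the costs, the cheaper player on either side pushes towards the crossing. We determine exactly when the game has a value whose derivative is the value of the stopping problem. For a single inward crossing we also prove existence of the value in the presence of uniformly elliptic exogenous factors.

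**MSC2020 subject classification**: 91A15, 91A05, 93E20, 60G40, 60J60.

## 1 Introduction

It has been known since Bather and Chernoff [1] and Karatzas and Shreve [16] that the marginal value of a convex monotone follower problem is the value of an optimal stopping problem. When one agent can push the state in both directions, the marginal value is instead that of a zero-sum game of stopping [20, 3]. De Angelis and Ferrari [8] gave the two directions to two players. They showed that threshold equilibria of a nonzero-sum game of stopping, such as those constructed in [9], produce reflecting equilibria of a nonzero-sum game of singular control.

This connection exchanges conflict and cooperation. If the two controllers have the same objective, the two stoppers have opposite ones, and one recovers the link of [20, 3]. If the controllers have opposite objectives, the stoppers have the same one, and their game is an ordinary optimal stopping problem. The second case is incompatible with the standing assumptions of [8], and it suggests a question. *Does a zero-sum game between two singular controllers have a value, and is that value an integral of the value of an optimal stopping problem?*

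We are not aware of an earlier answer. Zero-sum games with one singular controller and one stopper are solved in [14] and studied further in [4, 5]. The fact that the order of the moves can matter in those games [14] is the closest precedent for our findings. Zero-sum games between two impulse controllers with fixed costs are treated in [7], and maximum principles for games of singular control are given in [15]. Equilibria of nonzero-sum games are constructed in [17, 6], among others, and [6] notes that the treatment of simultaneous singular actions is not settled. Approximation by controls of bounded rate is classical for one agent [2, 12], and it is used for submodular games in [11].

In our game player 1 maximises and pushes a diffusion up at marginal cost $G$. Player 2 minimises and pushes it down at marginal cost $L$. We call the set where a player is cheaper that player's *territory*. A point separating two territories is a *valley* if their owners push towards it, and a *ridge* if they push away from it. Under Assumptions 2.1 and 2.2, which require bounded payoffs and finitely many transversal crossings, we prove the following.

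1. Bound the players' speeds by $n$ and $m$, and let both tend to infinity with $m/n\to\theta\in[0,\infty]$. The values converge, away from its jumps, to the unique solution $U_\theta$ of a free boundary problem. The lower and upper values of the game are $U_\infty$ and $U_0$.
2. Either all the $U_\theta$ coincide, or no two of them do. The second case occurs exactly when $U_1$ jumps at a ridge (Theorem 3.4).
3. The derivative of $U_\theta$ always dominates the value $v$ of the stopping problem. The game has a value with derivative $v$ exactly when a two-threshold rule is optimal, with its lower stopping set in player 1's territory and its upper one in player 2's (Theorem 3.5).
4. Without ridges the value always exists, with no convexity assumption. With a ridge and a running payoff of positive slope, it exists up to a finite critical size of the stakes and not beyond (Corollary 3.7).

Theorem 3.8 extends existence in the case of one valley to uniformly elliptic models with any number of exogenous factors.

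The main difficulty is that both players impose an *upper* bound on the same derivative, but their penalty terms have opposite signs. The terms can therefore cancel while both are large. A verification argument does not detect this, and we have to identify where the cancellation survives in the limit.

Section 2 describes the game and the stopping problem. Section 3 contains the main results, and Section 4 solves two examples explicitly. Auxiliary proofs are in the appendix.

## 2 Setting

### 2.1 The underlying diffusions

We work on a filtered probability space which satisfies the usual conditions and carries a Brownian motion $W$. Let $\mathcal S$ be the set of finite, adapted, left-continuous, nondecreasing processes starting from zero. For $\nu,\xi\in\mathcal S$ the controlled state solves
$$d\widetilde X_t=\mu(\widetilde X_t)dt+\sigma(\widetilde X_t)dW_t+d\nu_t-d\xi_t,\qquad \widetilde X_0=x\in\mathbb R. \tag{2.1}$$
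As in [8], the stopping problem involves a second diffusion,
$$dX_t=(\mu+\sigma\sigma')(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x.$$
We fix a discount rate $r>0$.

**Assumption 2.1.** The functions $\mu,\sigma$ are in $C^2(\mathbb R)$ with bounded first derivatives, $\sigma>0$, and $\sup\mu'<r$.

Given a running payoff $\pi$, we set
$$\mathcal Lu=\tfrac12\sigma^2u''+\mu u',\qquad \mathcal Au=\mathcal Lu-ru+\pi,$$
$$\mathcal Ku=\tfrac12\sigma^2u''+(\mu+\sigma\sigma')u'-(r-\mu')u.$$
With $S'(x)=\exp(-\int_0^x2\mu/\sigma^2)$ we have
$$\mathcal Lu=\tfrac12\sigma^2S'\,(u'/S')',\qquad (\mathcal Au)'=\mathcal K(u')+\pi'. \tag{2.2}$$
The supremum norm is denoted by $\|\cdot\|$.

### 2.2 The game of controls

Player 1 chooses $\nu$ to maximise, and player 2 chooses $\xi$ to minimise,
$$\Psi(x;\nu,\xi)=\mathsf E\Big[\int_0^\infty e^{-rt}\big(\pi(\widetilde X_t)dt+L(\widetilde X_t)\ominus d\xi_t-G(\widetilde X_t)\oplus d\nu_t\big)\Big].$$
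The integrals are those of [22, 8]. Continuous parts are integrated in the Stieltjes sense. A jump of $\xi$ costs $\int_0^{\Delta\xi_t}L(\widetilde X_t-y)dy$, and a jump of $\nu$ costs $\int_0^{\Delta\nu_t}G(\widetilde X_t+y)dy$.

**Assumption 2.2.** The function $\pi$ is in $C^1(\mathbb R)$, and $\pi,\pi'$ are bounded. The functions $G,L\in C^2(\mathbb R)$ are bounded and strictly positive, with
$$\liminf_{x\to+\infty}G(x)>0,\qquad \liminf_{x\to-\infty}L(x)>0. \tag{2.3}$$
The difference $G-L$ has finitely many zeros, and all of them are simple.

Both assumptions are in force throughout, except in Section 3.3. The territories are
$$T_1=\{G<L\},\qquad T_2=\{L<G\}.$$
A zero of $G-L$ is a *valley* if $T_1$ lies immediately to its left, and a *ridge* otherwise. We put
$$H=G\wedge L,\qquad c=|G-L|,\qquad f=\tfrac12\sigma^2H'+\mu H+\pi.$$
At each zero $z$ the function $H$ has a concave kink, so $f(z+)<f(z-)$.

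Reflecting $x\mapsto-x$, changing the sign of the payoff and exchanging the players preserves the assumptions, the valleys and the ridges. This is what we mean below by *symmetry*.

Two reflecting strategies need not produce an outcome, because their barriers may cross. We therefore ask the player who announces a strategy to use a finite speed, which may be as large as she likes. Her opponent is unrestricted.

**Definition 2.3.** A *strategy* is a bounded, nonnegative, measurable and nonanticipative functional of time and of the path of $\widetilde X$, which is Lipschitz in the supremum norm on bounded sets of paths, uniformly in time. It prescribes the rate of a player's control. The *lower* and *upper values* are
$$\underline V(x)=\sup_\alpha\inf_{\xi\in\mathcal S}\Psi\Big(x;\int_0^\cdot\alpha_t\,dt,\xi\Big),\qquad \overline V(x)=\inf_\beta\sup_{\nu\in\mathcal S}\Psi\Big(x;\nu,\int_0^\cdot\beta_t\,dt\Big),$$
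where $\alpha,\beta$ range over strategies. The game *has a value* if $\underline V=\overline V$ on $\mathbb R$.

When a strategy meets a control or another strategy, (2.1) has a unique strong solution and the payoff is well defined, possibly infinite. Hence $\underline V\le\overline V$.

The next two lemmas are standard, and we prove them in the appendix.

**Lemma 2.4.** Let $n,\eta\ge0$. Suppose that $u\in W^{2,\infty}_{loc}(\mathbb R)$ is bounded above, that $u'\le L$, and that $\mathcal Au+n(u'-G)^+\ge-\eta$ a.e. Then $\underline V\ge u-\eta/r$.

**Lemma 2.5.** For $n,m\ge0$ let $\Gamma_{n,m}(x,p)=n(p-G(x))^+-m(p-L(x))^+$. The equation
$$\mathcal AV+\Gamma_{n,m}(x,V')=0 \tag{2.4}$$
has a unique bounded $C^2$ solution $V_{n,m}$, and $\|V_{n,m}\|\le\|\pi\|/r$. This solution is the value of the game in which the two rates are bounded by $n$ and $m$. It is nondecreasing in $n$ and nonincreasing in $m$. If a bounded nondecreasing $C^1$ function $k$ is added to $\pi$, then $V_{n,m}$ changes by a nondecreasing function of norm at most $\|k\|/r$.

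### 2.3 The problem of stopping

In the notation of [8], our game has $G_1=L_2=G$ and $G_2=L_1=L$, with running payoffs $\pm\pi$ as in Section 4 there. The condition $L_i<G_i$ of [8] would read $L<G<L$.

In the associated game of stopping, both players pay $G$ if player 1 stops first, and both pay $L$ otherwise. Their common problem is therefore
$$v(x)=\inf_\tau\mathcal J(x;\tau),\qquad \mathcal J(x;\tau)=\mathsf E_x\Big[\int_0^\tau D_t\,\pi'(X_t)dt+D_\tau H(X_\tau)\Big]. \tag{2.5}$$
Here $D_t=\exp(-\int_0^t(r-\mu'(X_s))ds)$, and the last term vanishes on $\{\tau=\infty\}$.

The function $v$ is bounded and $v\le H$. We use the standard facts that $v$ is continuous and that the distribution $\mathcal Kv+\pi'$ is a nonnegative measure (see [18], after subtracting the potential of $\pi'$). For $-\infty\le a<b\le\infty$ we write $\tau_{a,b}=\inf\{t\ge0:X_t\notin(a,b)\}$.

## 3 The main results

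Suppose that both players push at full speed and $m>n$. The state then moves down by $dx$ in time $dx/(m-n)$, and player 1 receives $(mL-nG)dx/(m-n)$. This motivates the slope
$$P_\theta=\frac{\theta L-G}{\theta-1}\quad(\theta\ne1),\qquad P_\infty=L.$$
Notice that $P_\theta\ge L>H$ on $T_1$ when $\theta>1$, and $P_\theta\ge G>H$ on $T_2$ when $\theta<1$.

**Definition 3.1.** Let $\theta\in[0,\infty]$. A bounded function $V$ is a *$\theta$-solution* if there are a locally Lipschitz function $q\le H$ and an open set $R$ with the following properties.

1. On $\{q<H\}$ the function $V$ is $C^2$, with $V'=q$ and $\mathcal AV=0$.
2. Away from $\overline R$ and from the ridges, $V$ is $C^1$ with $V'=q$. Moreover
$$\mathcal AV\le0\ \text{ a.e. on }T_1\setminus\overline R,\qquad \mathcal AV\ge0\ \text{ a.e. on }T_2\setminus\overline R.$$
3. If $\theta=1$, then $R=\emptyset$ and $V(z+)\ge V(z-)$ at each ridge $z$. We normalise $V(z)$ to be the mean of these two limits.
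4. If $\theta\neq1$, then $V$ is continuous and $V'=P_\theta$ on $R$. The set $R$ is a possibly empty union of bounded intervals, called *ramps*, each with an endpoint at a ridge. We have $R\subset T_1$ if $\theta>1$, and $R\subset T_2$ if $\theta<1$.

Thus a ramp is a part of the slower player's territory across which the faster player drives the state. By property 1, we have $q=H$ on $\overline R$ and at every jump of $V$. In all cases $V'\ge q$ in the sense of measures.

**Lemma 3.2.** Let $q\le H$ be locally Lipschitz, with $q(x)=H(x)$.

* If $V'=q$ and $\mathcal AV\le0$ a.e. immediately to the left of $x$, then $rV(x-)\ge f(x-)$.
* If $V'=q$ and $\mathcal AV\ge0$ a.e. immediately to the right of $x$, then $rV(x+)\le f(x+)$.

In particular, a $\theta$-solution has $q<H$ at every valley outside $\overline R$.

*Proof.* Put $w=H-q\ge0$, so that $w(x)=0$ and $\mathcal AV=f-rV-\frac12\sigma^2w'-\mu w$. If the first conclusion failed, then $w'>0$ a.e. just to the left of $x$, which would make $w$ negative there. The second conclusion follows in the same way. At a valley the two together give $V(x+)<V(x-)$, which a $\theta$-solution does not allow. ∎

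**Lemma 3.3.** There is at most one $\theta$-solution. Uniqueness also holds for $1$-solutions on an interval $(a,b)$ with $q=H$ at the finite endpoints, provided that a finite $a$ has $T_1$ immediately to its right and a finite $b$ has $T_2$ immediately to its left.

The proof is in the appendix. We can now solve the game.

**Theorem 3.4.** Under Assumptions 2.1 and 2.2, for each $\theta\in[0,\infty]$ there is exactly one $\theta$-solution $U_\theta$, and the following hold.

**(a)** If $n_j,m_j\to\infty$ and $m_j/n_j\to\theta$, then $V_{n_j,m_j}\to U_\theta$ at every continuity point of $U_\theta$.

**(b)** $\underline V=U_\infty$ and $\overline V=U_0$.

**(c)** The game has a value if and only if $U_1$ is continuous, and then all the $U_\theta$ equal the value. Otherwise the functions $U_\theta$ are pairwise distinct, and at every ridge $z$
$$\overline V(z)-\underline V(z)\ge U_1(z+)-U_1(z-). \tag{3.1}$$

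*Proof.* We use six steps. The first two apply to any sequence $(n_j,m_j)$. Write
$$V_j=V_{n_j,m_j},\qquad q_j=V_j'\wedge H,\qquad e_j=V_j'-H,$$
and let $\gamma_j(x,e)=\Gamma_{n_j,m_j}(x,H(x)+e)$. Then
$$\gamma_j=n_je^+-m_j(e-c)^+\ \text{ on }\overline{T_1},\qquad \gamma_j=n_j(e-c)^+-m_je^+\ \text{ on }\overline{T_2}, \tag{3.2}$$
and (2.4) becomes
$$\tfrac12\sigma^2S'\,(e_j/S')'=rV_j-f-\gamma_j(x,e_j)\quad\text{a.e.} \tag{3.3}$$

*Step 1 (compactness).* Where $V_j'<H$ we have $\mathcal AV_j=0$, and elsewhere $q_j=H$. Hence on each compact set $|q_j'|\le C(1+|q_j|)$ a.e., with $C$ independent of $j$. By the mean value theorem, $|V_j'|\le2\|\pi\|/r$ somewhere in $[0,1]$. Gronwall's lemma now shows that the $q_j$ are locally uniformly bounded and locally uniformly Lipschitz.

Since $V_j'=q_j+e_j^+$ and the $V_j$ are uniformly bounded,
$$\sup_j\int_Ie_j^+dx<\infty\quad\text{for each compact interval }I. \tag{3.4}$$
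By the theorems of Arzelà–Ascoli and Helly, along a subsequence $q_j\to q$ locally uniformly and $V_j\to V$ pointwise. The function $V-\int_0^\cdot q$ is nondecreasing. On compact subsets of $\{q<H\}$ we eventually have $\mathcal AV_j=0$, so $V$ has property 1 of Definition 3.1.

*Step 2 (an upper bound on slopes).* Let $g\ge0$ be locally Lipschitz on an open set $O$. Suppose that, for each $\varepsilon>0$ and each compact $I\subset O$,
$$\gamma_j(x,e)\to-\infty\quad\text{uniformly on }\{x\in I,\ e\ge g(x)+\varepsilon\}.$$
We claim that $(e_j-g)^+\to0$ locally uniformly on $O$.

Otherwise, along a subsequence, $(e_j-g)/S'\ge\varepsilon$ at points $x_j$ of a compact subset of $O$. Fix a small $\delta>0$. By (3.3), as long as $(e_j-g)/S'\ge\varepsilon/2$ on $[x_j,x_j+\delta]$, its derivative is at least $N_j$, where $N_j\to\infty$. So it increases at this rate on the whole interval, contradicting (3.4).

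*Step 3 (player 2's territory).* Now take a sequence as in (a), and a subsequence as in Step 1. By symmetry, and after a further extraction, we may assume $m_j\ge n_j$, so that $\theta\ge1$.

On $T_2$ we have $\gamma_j\le-n_j(e^+\wedge c)$. Step 2 with $g=0$ gives $V_j'\to q$ locally uniformly on $T_2$. Since $\mathcal AV_j=-\gamma_j\ge0$ there, we obtain $V'=q$ and $\mathcal AV\ge0$ a.e. on $T_2$.

Put $\bar k=\theta/(\theta-1)\in[1,\infty]$, with $\bar k=1$ for $\theta=\infty$ and $\bar k=\infty$ for $\theta=1$. If $\theta>1$, Step 2 also applies with $O=\mathbb R$ and $g=\bar k\,c\,\mathbf 1_{T_1}$. Indeed $m_j-n_j\to\infty$, and for $e\ge g$ formula (3.2) gives
$$\gamma_j\le-(m_j-n_j)\Big(e-\frac{m_j}{m_j-n_j}\,c\,\mathbf 1_{T_1}\Big).$$
Thus, for $\theta>1$,
$$(e_j-\bar k\,c\,\mathbf 1_{T_1})^+\to0\quad\text{locally uniformly on }\mathbb R, \tag{3.5}$$
and $V$ is locally Lipschitz.

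*Step 4 (player 1's territory).* Let $J$ be a component of $T_1$. Call $x_0\in J$ *low* if $\liminf_je_j(x_0)<\bar k\,c(x_0)$. For such a point, choose $k\in(0,\bar k)$ and a subsequence along which $e_j(x_0)<kc(x_0)$.

Fix $[x_0,x_1]\subset J$ and $0<\varepsilon<(k\wedge1)\min_{[x_0,x_1]}c$. The function $\gamma_j(x,\cdot)$ is concave on $[0,\infty)$, and
$$\gamma_j(x,\varepsilon)=n_j\varepsilon,\qquad \gamma_j(x,kc(x))=n_jc(x)\Big(k-\frac{m_j}{n_j}(k-1)^+\Big).$$
The last bracket has a positive limit because $k<\bar k$. Hence $\gamma_j\to\infty$ uniformly on the strip $\{x\in[x_0,x_1],\ \varepsilon\le e\le kc(x)\}$.

By (3.3), $e_j'\le-N_j$ while the graph of $e_j$ is in this strip, where $N_j\to\infty$. So the graph cannot leave through the top. It falls below $\varepsilon$ within a distance $o(1)$ of $x_0$, and it stays below $\varepsilon$ up to $x_1$.

Along this subsequence, then, $e_j^+\to0$ locally uniformly on $J\cap(x_0,\infty)$. All points of that interval are therefore low. On its compact subsets we eventually have $e_j<c$, and hence $\gamma_j(x,e_j)\ge0$. It follows that $V'=q$ and $\mathcal AV\le0$ a.e. there.

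The points which are not low form an initial segment of $J$. Let $R_J$ be its interior.

* If $\theta>1$, then (3.5) gives $e_j\to\bar kc$ pointwise and locally boundedly on $R_J$. Hence $V'=G+\bar kc=P_\theta$ there. Since $P_\theta\ge G\vee L$ and $V$ is bounded, (2.3) shows that $R_J$ is bounded. If it is nonempty, its left endpoint is a ridge.
* If $\theta=1$, then $R_J=\emptyset$ by (3.4) and Fatou's lemma. So $V'=q$ away from the zeros of $G-L$, where $V$ can only jump upwards. A jump at a valley would force $q=H$ there, and Lemma 3.2 would then make it negative. Hence jumps occur only at ridges.

In both cases $V$ is a $\theta$-solution, up to its values at jumps. Every subsequence has a further subsequence to which this argument applies. Lemma 3.3 therefore gives existence, uniqueness and (a).

*Step 5 (the lower and upper values).* Let $V_{n,\infty}=\inf_mV_{n,m}$. Given $x$, choose $m_n\ge n^2$ with $V_{n,m_n}(x)\le V_{n,\infty}(x)+1/n$. Then (a) gives
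$$\sup_nV_{n,\infty}(x)=\lim_nV_{n,\infty}(x)=U_\infty(x).$$
By Lemma 2.5, a strategy bounded by $n$ cannot guarantee more than $V_{n,m}$, for any $m$. Hence $\underline V\le U_\infty$.

For the converse, fix $n$ and let $m\to\infty$. On $\{V_{n,m}'<L\}$ the penalty term in (2.4) lies in $[0,nc]$. So, as in Step 1, the functions $V_{n,m}'\wedge L$ are locally uniformly bounded and Lipschitz. Step 2 with $g=L-H$ gives $(V_{n,m}'-L)^+\to0$ locally uniformly. Therefore $V_{n,m}\to V_{n,\infty}$ in $C^1_{loc}$, the limit is in $W^{2,\infty}_{loc}$, and
$$V_{n,\infty}'\le L,\qquad \mathcal AV_{n,\infty}+n(V_{n,\infty}'-G)^+\ge0\quad\text{a.e.}$$
Lemma 2.4 yields $\underline V\ge V_{n,\infty}$. Thus $\underline V=U_\infty$, and $\overline V=U_0$ by symmetry.

*Step 6 (the dichotomy).* If $U_1$ is continuous, it is a $\theta$-solution with $R=\emptyset$ for every $\theta$. All the $U_\theta$ then coincide.

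Suppose instead that $U_1$ has a jump. Each $U_\theta$ with $\theta\neq1$ then has a ramp, since otherwise it would be a continuous $1$-solution. On that ramp $U_\theta'=P_\theta>H$. For $\theta'\ne\theta$, the derivative $U_{\theta'}'$ is a.e. either at most $H$ or equal to $P_{\theta'}$, and $P_{\theta'}\neq P_\theta$ wherever $G\ne L$. So the functions are pairwise distinct.

Finally, (a) and monotonicity in $(n,m)$ give $U_\infty\le U_1\le U_0$ away from the ridges. Since $U_\infty$ and $U_0$ are continuous, (3.1) follows. ∎

### 3.1 The link with optimal stopping

Let $q_\theta$ be the function associated with $U_\theta$ in Definition 3.1.

**Theorem 3.5.** Under Assumptions 2.1 and 2.2 the following hold.

**(a)** Let $\tau_\theta$ be the entry time of $X$ into $\{q_\theta=H\}$. Then $q_\theta=\mathcal J(\cdot\,;\tau_\theta)$. In particular $U_\theta'\ge v$ as measures, and $\{v=H\}\subset\{q_\theta=H\}$.

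**(b)** Let $-\infty\le a<b\le\infty$, with $a\in T_1$ and $b\in T_2$ whenever they are finite. Suppose that $\tau_{a,b}$ is optimal in (2.5) from every point in the closure of $(a,b)$. Then $U_1$ has no jump in $(a,b)$, and there
$$U_1'=v,\qquad rU_1=\tfrac12\sigma^2v'+\mu v+\pi. \tag{3.6}$$

**(c)** The game has a value $V$ with $V'=v$ if and only if there are $-\infty\le a<b\le\infty$ such that $\tau_{a,b}$ is optimal from every point of $\mathbb R$, and
$$(-\infty,a]\subset T_1,\qquad [b,\infty)\subset T_2.$$
In that case reflection at $a$ by player 1 and at $b$ by player 2, after a possible initial jump, is a saddle point against deviations which are admissible in the sense of [8] (finite expected costs and no simultaneous jumps). An infinite threshold means that the half-line is empty and the player never acts.

*Proof.* (a) Write $q=q_\theta$. By (2.2), $\mathcal Kq+\pi'=0$ on $\{q<H\}$. The claim follows from Itô's formula once we know that $q$ is bounded below.

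Let $C=\|\pi'\|/(r-\sup\mu')$ and $u=-C-q$. Where $u>0$ we have $q<H$ and $\mathcal Ku\ge0$. So $u$ has no positive local maximum. If $u(x_0)>0$, it follows that $u\ge u(x_0)$ on a half-line. There $U_\theta'=q\le q(x_0)<0$, which contradicts the boundedness of $U_\theta$. Hence $q\ge-C$.

(b) On $(a,b)$ the function $v$ solves $\mathcal Kv+\pi'=0$. Therefore $U=(\frac12\sigma^2v'+\mu v+\pi)/r$ satisfies $U'=v\le H$ and $\mathcal AU=0$.

We check that $U$ is bounded when the interval is not. It has at most linear growth. For small $\eta>0$, Assumption 2.1 gives $(\mathcal L-r)|x|^{1+\eta}\le0$ for large $|x|$. The maximum principle then gives $|U|\le C+\varepsilon|x|^{1+\eta}$ for large $|x|$, with $C$ independent of $\varepsilon>0$. Let $\varepsilon\to0$.

Thus $U$ is a $1$-solution on $(a,b)$. At finite endpoints $v=H$, and so $q_1=H$ by (a). Lemma 3.3 gives $U=U_1$.

(c) Suppose that $a,b$ exist. By (b), $U_1$ is continuous with $U_1'=v$ on $(a,b)$. Outside this interval there are no ridges, and $q_1=H=v$ by (a). So $U_1$ is the value, and $U_1'=v$.

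Conversely, let $V$ be the value, with $V'=v$. By (2.2), $\mathcal AV$ has a nondecreasing version.

The open set $\{v<H\}$ is nonempty. Indeed, it contains every valley by Lemma 3.2. If there is no valley, then $H$ is not integrable by (2.3), whereas $V$ is bounded.

Since $\mathcal AV$ vanishes on this set, there are $a<b$ such that $\mathcal AV$ is negative on $(-\infty,a)$, zero on $(a,b)$, and positive on $(b,\infty)$. Definition 3.1 gives $v=H$ outside $(a,b)$, together with $(-\infty,a)\subset T_1$ and $(b,\infty)\subset T_2$. The endpoints are not valleys, by Lemma 3.2. Finally, $v$ is a bounded solution of $\mathcal Kv+\pi'=0$ on $(a,b)$, so $v=\mathcal J(\cdot\,;\tau_{a,b})$.

The last claim follows by the verification argument of [8, Theorem 3.1]. We have $\mathcal AV\ge0$ on $(a,\infty)$, $V'=G$ on $(-\infty,a]$, and $V'\le L$ everywhere. Since $V$ is bounded, Itô's formula shows that reflection at $a$ secures at least $V$. By symmetry, reflection at $b$ concedes at most $V$. ∎

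### 3.2 On the conditions in Theorems 3.4 and 3.5

The sign conditions used in [8, 9] have a direct analogue here.

**Proposition 3.6.** Suppose that the only zero of $G-L$ is a valley $s$. Let $h=\mathcal KH+\pi'$ away from $s$. Suppose that, for some $-\infty\le\hat x_1\le s\le\hat x_2\le\infty$, the function $h$ is negative on $(\hat x_1,\hat x_2)\setminus\{s\}$ and positive outside $[\hat x_1,\hat x_2]$. Then the game has a value $V$, and $V'=v\in C^1(\mathbb R)$.

*Proof.* There are no ridges, so $V=U_1$ is the value. Put $w=H-V'$. By Lemma 3.2, $s$ lies in a component $(a,b)$ of $\{w>0\}$.

Suppose that $a$ is finite. Lemma 3.2 gives $\frac12\sigma^2(a)w'(a+)=f(a)-rV(a)\le0$. Since $w\ge0$, we get $w'(a+)=0$. As $\mathcal Kw=h$ just to the right of $a$, we must have $h(a)\ge0$, and so $a\le\hat x_1$. For $x<a$, Theorem 3.5(a) and Itô's formula now give
$$w(x)=-\mathsf E_x\int_0^{\tau_1}D_th(X_t)dt\le0.$$
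Hence $w=0$ on $(-\infty,a]$. The same argument applies at $b$.

Thus $V'$ is bounded, $C^1$ and piecewise $C^2$, with $V'\le H$ and $\mathcal K(V')+\pi'\ge0$. Itô's formula gives $V'\le v$, and Theorem 3.5(a) gives the reverse inequality. ∎

Existence of the value needs no such conditions.

**Corollary 3.7.** Fix $\mu,\sigma,r,G,L$ as in Assumptions 2.1 and 2.2. The game has a value for every $\pi$ allowed by Assumption 2.2 if and only if there is no ridge. If there is a ridge and $\pi=\lambda\pi_0$, where $\lambda\ge0$ and $\pi_0$ is an allowed payoff with $\pi_0'>0$, then there is $\lambda_c\in(0,\infty)$ such that the game has a value exactly when $\lambda\le\lambda_c$.

*Proof.* Without ridges $U_1$ is continuous, so it suffices to prove the second statement. By Lemma 2.5 and Theorem 3.4(a), the jump of $U_1$ at each ridge is continuous and nondecreasing in $\lambda$. It remains to consider small and large $\lambda$.

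Theorem 3.5(a) gives $q_1\ge0$, and $\int_{\mathbb R}q_1\le2\lambda\|\pi_0\|/r$. The Lipschitz bounds in Step 1 above are uniform for $\lambda\le1$. Hence $q_1\to0$ locally uniformly as $\lambda\to0$. For small $\lambda$ we thus have $q_1<H$ at all ridges, and there is no jump.

Next fix nondegenerate compact intervals $I_2\subset T_2$ and $I_1\subset T_1$, respectively to the left and to the right of a ridge. If $q_1<H$ throughout $I_i$, then Theorem 3.5(a) bounds $q_1$ at its midpoint from below by a positive multiple of $\lambda$. This is impossible for large $\lambda$. So $q_1=H$ at some $x_2\in I_2$ and some $x_1\in I_1$, and Lemma 3.2 gives
$$r\big(U_1(x_1)-U_1(x_2)\big)\ge f(x_1)-f(x_2)\ge\lambda\big(\min_{I_1}\pi_0-\max_{I_2}\pi_0\big)-C,$$
with $C$ independent of $\lambda$. If $U_1$ were continuous, the left-hand side would be at most $r\int_{x_2}^{x_1}H$. This fails for large $\lambda$. ∎

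### 3.3 Exogenous factors

Existence in the case of one valley does not depend on ordinary differential equations. Let $W$ be $(1+d)$-dimensional, and consider
$$d\widetilde X=\mu(\widetilde X,Y)dt+\sigma(\widetilde X,Y)\cdot dW+d\nu-d\xi,\qquad dY=\mu_Y(Y)dt+\sigma_Y(Y)dW,$$
with $Y$ in $\mathbb R^d$. The functions $\pi,G,L$ and the strategies may now depend on $Y$. Let $\mathcal L$ be the generator of the uncontrolled pair, and set
$$\mathcal K=\mathcal L+(\sigma\cdot\partial_x\sigma)\partial_x+(\sigma_Y\partial_x\sigma)\cdot\nabla_y-(r-\partial_x\mu).$$
Then $\partial_x\mathcal Au=\mathcal K\partial_xu+\partial_x\pi$. We again write $V_{n,m}$ for the value with rates bounded by $n$ and $m$.

**Theorem 3.8.** Suppose that the coefficients, the functions $\pi,G,L$, and a function $s:\mathbb R^d\to\mathbb R$ are bounded with bounded derivatives of all orders. Suppose that $\mathcal L$ is uniformly elliptic, that $\sup\partial_x\mu<r$, and that $G,L>0$. Put $\zeta=x-s(y)$, and assume that for some $\kappa,C_0>0$
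$$(G-L)\operatorname{sgn}\zeta\ge\kappa|\arctan\zeta|,\qquad \mathcal KH+\partial_x\pi\le\frac{C_0}{1+\zeta^2}\qquad(\zeta\ne0). \tag{3.7}$$
Then the game has a value $V$. Moreover there is $C$ such that, for all sufficiently large $n$ and $m$,
$$-\frac{C(1+|x|)}{m}\le V(x,y)-V_{n,m}(x,y)\le\frac{C(1+|x|)}{n}.$$

The second condition in (3.7) only restricts the tails. It holds, for example, if $G$ and $L$ are constant on each of the sets $\{\pm x>N\}$ and $\partial_x\pi=O(x^{-2})$ uniformly in $y$. The proof is in the appendix.

## 4 A game of market share

Two firms compete for a market, and $\widetilde X$ measures the lead of the first. Each firm maximises the difference between its profit and its rival's. We take
$$\mu=0,\qquad\sigma^2=2,\qquad r=1,\qquad \pi(x)=\lambda\operatorname{sgn}(x)(1-e^{-|x|}),\qquad L(x)=G(-x),$$
with $\lambda>0$. The game is symmetric, so $U_1$ is odd by uniqueness.

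**The follower is cheaper.** Let $G$ be bounded, $C^2$ and strictly increasing, with $G(x)=e^x$ for $x\le0$. The origin is a valley, and $h=\lambda e^{-|x|}>0$. By Proposition 3.6 the game has a value with derivative $v$, and reflection in an interval $[-b,b]$ is a saddle point.

On $(0,b)$ the function $w=L-v$ solves $w''-w=\lambda e^{-x}$, with $w'(0+)=-1$. Every bounded solution on $(0,\infty)$ is eventually negative, so $b$ is finite. From $w(b)=w'(b)=0$ we get $w(x)=\lambda\int_x^b\sinh(y-x)e^{-y}dy$. Hence $b$ is the unique positive root of
$$\lambda\,(2b+1-e^{-2b})=4.$$

**The leader is cheaper.** Let $G$ be bounded, $C^2$ and strictly decreasing, with $G(x)=1+\kappa e^{-x}$ for $x\ge0$, where $\kappa>0$. The origin is now a ridge. For $\lambda\ge2$ put
$$a=\log(\lambda/2),\qquad \Delta=\lambda-2-\log(\lambda/2)-\kappa.$$
The quantity $\Delta$ increases with $\lambda$ and has a unique zero $\lambda_*>2$. For $\lambda\ge\lambda_*$, define an odd function by
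$$U(x)=\begin{cases}\Delta+x+\kappa(1-e^{-x}),&0<x\le a,\\ \lambda-\kappa e^{-x}-(2+x-a)e^{a-x},&x>a.\end{cases}$$
It is bounded, and $C^1$ away from the origin. On $(0,a)$ we have $U'=G$ and $\mathcal AU=2+a-x-2e^{a-x}\le0$. On $(a,\infty)$ we have $U'<G$ and $\mathcal AU=0$.

So $U=U_1$, and its jump at the origin is $2\Delta$. By Corollary 3.7, the game has a value if and only if $\lambda\le\lambda_*$. For $\kappa=1$ this threshold is approximately $3.58$.

Now let $\lambda>\lambda_*$ and $\theta>1$. Then $U_\theta$ has a ramp to the right of the origin, so $q_\theta(0)=H(0)$. Lemma 3.3 on $(-\infty,0)$ gives $U_\theta=U_1$ there. Together with symmetry, this yields
$$U_\theta(0)=-\Delta\ \text{ for all }\theta>1,\qquad U_\theta(0)=\Delta\ \text{ for all }\theta<1.$$
In particular $\underline V(0)=-\Delta$ and $\overline V(0)=\Delta$. From an even start, any fixed proportional advantage in speed wins the whole gap in the limit.

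**Remark 4.1.** Allowing the impassable barriers of [8] does not remove this gap. Starting from the origin, player 1 would secure $\Delta$ by jumping to $a$ and reflecting there. Player 2 would hold the payoff to $-\Delta$ by doing the same at $-a$. The outcome would then depend on whose barrier is given priority.

## A Appendix

### A.1 Auxiliary results

*Proof of Lemma 2.4.* The feedback rate $\alpha=n\min\{1,(u'-G)^+/\varepsilon\}$ is a strategy, and $\mathcal Au+\alpha(u'-G)\ge-\eta-n\varepsilon$ a.e. Since $\sigma>0$, the occupation times formula shows that the state spends no time in Lebesgue null sets.

Take any $\xi\in\mathcal S$. The Itô–Meyer formula [19, Ch. IV] and the bound $u'\le L$ give, along a localising sequence $\tau\uparrow\infty$,
$$u(x)\le\mathsf E\Big[e^{-r\tau}u(\widetilde X_\tau)+\int_0^\tau e^{-rt}\big((\pi-\alpha G+\eta+n\varepsilon)(\widetilde X_t)dt+L(\widetilde X_t)\ominus d\xi_t\big)\Big].$$
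The function $u$ is bounded above, the $dt$-integrand is bounded, and $L\ge0$. Passing to the limit, the payoff is at least $u(x)-(\eta+n\varepsilon)/r$. Let $\varepsilon\to0$. ∎

*Proof of Lemma 2.5.* Since $\Gamma_{n,m}(x,0)=0$, the constants $\pm\|\pi\|/r$ are upper and lower solutions of (2.4). The equation has linear growth in $V'$. So on $[-N,N]$ it has a solution which lies between these constants and vanishes at $\pm N$ [10]. The mean value theorem and Gronwall's lemma give local derivative bounds independent of $N$. A subsequence therefore converges to a bounded $C^2$ solution $V$ on $\mathbb R$.

With $\alpha=n\min\{1,(V'-G)^+/\varepsilon\}$ and any $\beta\in[0,m]$,
$$\mathcal AV+\alpha(V'-G)-\beta(V'-L)\ge-n\varepsilon.$$
By Itô's formula, $\alpha$ secures $V-n\varepsilon/r$ against all rates bounded by $m$. The symmetric statement holds for player 2. So $V$ is the value, which proves uniqueness and monotonicity in $(n,m)$.

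Let $u$ be the change in $V$ when $k$ is added to $\pi$. It solves $\mathcal Lu+Bu'-ru+k=0$ for a measurable $B$ with $|B|\le n+m$. Hence $u(x)=\mathsf E\int_0^\infty e^{-rt}k(Z_t^x)dt$, where $Z$ has drift $\mu+B$ and volatility $\sigma$. Equations with bounded measurable drift and Lipschitz, uniformly nondegenerate volatility have pathwise unique strong solutions [21], and this extends to $Z$ by localisation. So the paths $Z^x$ are ordered in $x$, and the last claim follows. ∎

*Proof of Lemma 3.3.* By symmetry we may take $\theta\ge1$. Let $(V,q,R)$ and $(\hat V,\hat q,\hat R)$ be two solutions. Put $u=V-\hat V$, and suppose that $\sup u>0$. Call $x$ a *maximiser* if $u(x-)$ or $u(x+)$ equals $\sup u$.

*Step 1. A maximiser exists.* Only infinite ends of the interval need attention, and by symmetry we treat $-\infty$. Let $\Lambda=\log(1+x^2)$, so that $\mathcal L\Lambda$ is bounded. Take $N$ so large that $(-\infty,-N]$ contains no zero of $G-L$, meets no closed ramp, and has $-L<\Lambda'<0$ on it. On this half-line set
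$$u_\varepsilon=\begin{cases}V-\varepsilon\Lambda-\hat V&\text{if it lies in }T_1,\\(1-\varepsilon)V-\varepsilon\Lambda-\hat V&\text{if it lies in }T_2.\end{cases}$$

Suppose that $u(x_1)>u(-N)^+$ for some $x_1<-N$. For small $\varepsilon$, the function $u_\varepsilon$ then has an interior maximum of size at least $u(x_1)/2$. Near that point:

* in the first case $q<H$, so $\mathcal AV=0\ge\mathcal A\hat V$;
* in the second case $\hat q<H$, so $\mathcal AV\ge0=\mathcal A\hat V$.

Either way $\mathcal Lu_\varepsilon\ge ru_\varepsilon-C\varepsilon>0$ a.e. near the maximum, which is impossible. Hence $u\le u(-N)^+$ on the half-line, and a maximiser exists.

*Step 2. At every maximiser, $q=\hat q=H$.* At finite endpoints this is assumed. Elsewhere, if $q(x)<\hat q(x)$, then $V'=q$ and $\hat V'\ge\hat q$ near $x$. So $u$ is strictly decreasing near $x$, and $x$ is not a maximiser. The case $q(x)>\hat q(x)$ is similar. If $q(x)=\hat q(x)<H(x)$, then $\mathcal Lu=ru>0$ near $x$, which is also impossible.

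*Step 3. Maximisers propagate.* Consider an interval on which $u>0$ and which meets no ramp.

If it lies in $T_1$, then on $\{u'<0\}$ we have $q<H$. Hence $\mathcal AV=0\ge\mathcal A\hat V$ there, and $u'/S'$ is increasing by (2.2). So $u'$ cannot become negative to the right of a point where it vanishes. Likewise, in $T_2$, $u'$ cannot become positive to the left of such a point. We draw three conclusions.

(i) *Suppose that $u(x+)=\sup u$ and that $T_1\setminus\overline{\hat R}$ lies immediately to the right of $x$.* Those points are not in $R$, since otherwise $u'=P_\theta-\hat q>0$. So the rest of this component of $T_1$ meets no ramp. By the above, $u$ is nondecreasing on it, hence constant. By Step 2, $\hat q=H$ up to its right end. If that end is $+\infty$, then $\hat V$ is unbounded by (2.3). If it is a valley, Lemma 3.2 is contradicted. So this case does not occur.

(ii) *Suppose that a maximiser lies in $\overline{\hat R}$.* On the corresponding ramp $V'\le P_\theta=\hat V'$. So the ridge at its left end is also a maximiser.

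(iii) *Suppose that $u(x-)=\sup u$ and that $T_2$ lies immediately to the left of $x$.* Then $u$ is constant and $\hat q=H$ down to the left end of this component. That end is not $-\infty$, by (2.3). So it is a valley, and it belongs to $\overline{\hat R}$ by Lemma 3.2. For $\theta=1$ this is impossible. For $\theta>1$, (ii) makes the preceding ridge a maximiser. As $u$ is continuous, (iii) then applies again further to the left. There are only finitely many ridges, so this case does not occur either.

A maximiser at a valley lies in $\overline{\hat R}$, by Step 2 and Lemma 3.2. Hence every maximiser falls under (i), (ii) or (iii), and (ii) leads to (iii). This contradiction gives $V\le\hat V$. Exchanging the two solutions completes the proof. ∎

### A.2 Proof of Theorem 3.8

Equation (2.4), with $\partial_xV$ in place of $V'$, is uniformly elliptic and Lipschitz in the gradient. Solving on balls between the constants $\pm\|\pi\|/r$ and using interior estimates [13] gives a bounded $C^2$ solution. As in Lemma 2.5, it is $V_{n,m}$.

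*Step 1 (a gradient bound).* Put $\chi=\arctan\zeta$ and $M=2C_0$, and define
$$\bar p=H+M\Big(\frac{\chi^-}{n}+\frac{\chi^+}{m}\Big),\qquad \Phi(x,y)=\int_{s(y)}^x\bar p(x',y)dx'.$$
For large $n,m$, the first condition in (3.7) gives $\bar p\le G\vee L$. Hence $\Gamma_{n,m}(\cdot,\bar p)=-M\chi$. So $\Phi$, which is $C^1$ and piecewise smooth, solves (2.4) a.e. with running payoff
$$\bar\pi=-(\mathcal L-r)\Phi+M\chi.$$

We claim that $\bar\pi-\pi$ is nondecreasing in $x$. Away from $\{\zeta=0\}$ we have $\mathcal K\chi^\pm\le C_1/(1+\zeta^2)$ for a constant $C_1$. Thus, for large $n,m$,
$$\partial_x(\bar\pi-\pi)=\frac{M}{1+\zeta^2}-\mathcal K\bar p-\partial_x\pi\ge\frac{M-C_0-MC_1/(n\wedge m)}{1+\zeta^2}\ge0.$$
Across $\{\zeta=0\}$ the Hessian of $\Phi$ jumps by $j\,\nabla\zeta\otimes\nabla\zeta$, where $j\le-\kappa+M/n+M/m<0$. So $\bar\pi$ jumps upwards, and the claim holds.

The difference $\Phi-V_{n,m}$ has linear growth. It solves a linear equation with source $\bar\pi-\pi$ and an additional bounded measurable drift in the $x$-direction. By the Itô–Krylov formula, it is the discounted integral of that source along the corresponding diffusion. Two copies of this diffusion started from the same $y$ share the component $Y$, and they stay ordered by pathwise uniqueness [21]. Hence $\Phi-V_{n,m}$ is nondecreasing in $x$, that is,
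$$\partial_xV_{n,m}\le\bar p\le G\vee L. \tag{A.1}$$

*Step 2 (verification).* Let $Z(\zeta)=\int_0^\zeta(\arctan t)^+dt$ and $u=V_{n,m}-(M/m)Z(\zeta)$. Then $u$ is bounded above. By (A.1),
$$\partial_xu\le L,\qquad(\partial_xu-G)^+=(\partial_xV_{n,m}-G)^+.$$
Since $Z\ge0$ and $\mathcal L[Z(\zeta)]$ is bounded,
$$\mathcal Au+n(\partial_xu-G)^+\ge-C/m\quad\text{away from }\{\zeta=0\}.$$
The proof of Lemma 2.4 applies, using Itô's formula for $V_{n,m}$ and the Itô–Meyer formula for $Z(\widetilde X-s(Y))$. It gives $\underline V\ge V_{n,m}-C(1+|x|)/m$. By symmetry, $\overline V\le V_{n,m}+C(1+|x|)/n$. Since $\underline V\le\overline V$, letting $n,m\to\infty$ shows that the value exists, and the estimate follows. ∎
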